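# Near-Minimax Network Lasso Bandits on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-task linear bandits whose preference vectors are piecewise constant on a known weighted graph with $N$ vertices. For every graph, every horizon $T$ and every bound on the weight of the edges between clusters, we determine the minimax regret up to a factor $O(\log^2(NT))$. It is the worst-case regret of an oracle that is told the clusters. The greedy network Lasso policy, suitably tuned, attains this rate once each user has been seen often enough. A polynomial-time variant attains it at all horizons and takes only the graph as input. The main tool is an oracle inequality for the sum of the users' estimation errors that needs no restricted eigenvalue condition on the graph.

## 1 Introduction

A recommender system sees each of its customers only a few times, so it must learn about one customer from the feedback of others. A social graph suggests whose feedback to share. It does not reveal where one community of taste ends and the next begins.

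The manuscript *Network Lasso Bandits* [NLB] models this situation with preference vectors that are constant on the clusters of an unknown partition $\mathcal P$. Its policy plays greedily with respect to a network Lasso estimate. Its main theorem bounds the regret in an asymptotic regime where the weight $w(\partial\mathcal P)$ of the edges between clusters is negligible compared with the connectivity inside them. This excludes paths, grids and block models with a constant fraction of crossing edges. A lower bound is left open. (A journal version is Dhouib et al. [2025]. Our theorem numbers and comments refer only to the manuscript.)

In this paper we remove all conditions on the graph and identify the optimal rate. Let $\overline T=T/N$, and let $\Gamma$ be the ratio of the noise level to the diversity of the contexts. Define

$$\mathcal R_{\rm or}(\mathcal Q,T)=\sum_{\mathcal C\in\mathcal Q}\min\Big\{\overline T|\mathcal C|,\ \Gamma\sqrt{\overline T|\mathcal C|}\Big\},\qquad \mathcal B(s,T)=\max_{\mathcal Q:\ w(\partial\mathcal Q)\le s}\mathcal R_{\rm or}(\mathcal Q,T),\tag{1}$$

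where $\mathcal Q$ ranges over partitions of the vertices. Our contributions are as follows.

- We prove an oracle inequality for the vector-valued network Lasso in the sum of the row norms, which is the loss that controls regret (Theorems 1 and 2).
- We bound the regret of the network Lasso policy on every graph (Theorem 3). In the regime of [NLB] it matches the cluster-aware oracle up to logarithmic factors (Corollary 1).
- We give a tuning-free policy with regret $O(\log^2(NT))\,\mathcal B(w(\partial\mathcal P),T)$ for every $T$ (Theorem 4).
- We show that every policy has worst-case regret $\Omega(\mathcal R_{\rm or}(\mathcal P,T))$, even if it knows $\mathcal P$ (Theorem 5). This gives the minimax rate. It also shows that the rate displayed in [NLB, Theorem 3] is unattainable.

Section 2 reviews earlier work, Section 3 gives the model and Section 4 the policies. Section 5 states the results and Section 6 evaluates them on examples. The proofs are in the appendices.

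## 2 Related work

**Lasso contextual bandits.** Greedy policies succeed when contexts are diverse [Bastani et al., 2021, Oh et al., 2021]. Lasso analyses, including that of [NLB], transfer a restricted eigenvalue (RE) condition to the empirical Gram matrix. We instead treat the fluctuation of that matrix as a second noise term, which the penalty absorbs.

**Clustering of bandits.** Gentile et al. [2014] and Li et al. [2025] learn clusters from rewards, with guarantees that depend on a gap between the clusters' vectors. We assume no gap.

**Multi-task learning on graphs.** Cesa-Bianchi et al. [2013] and Wu and Amini [2026] use Laplacian smoothness. For piecewise constant structure with a fixed set of arms, Herbster et al. [2021] obtain regret of order $\sqrt{T\cdot\text{cut size}}$ with a resistance-weighted cut size. Fakcharoenphol and Prompak [2023] also give bounds in terms of cut size. These two works allow adversarial users. In our model the dependence on the cut can be polynomially smaller (Section 6).

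**Total variation estimation.** The network Lasso is due to Hallac et al. [2015]. Hütter and Rigollet [2016] and Fan and Guan [2018] bound squared errors for scalar signals on graphs, and Chatterjee and Ghoshal [2026] give pointwise formulas for the scalar estimator. Our treatment of the noise follows Hütter and Rigollet, with the oblivious routing of Räcke [2008] in place of the pseudo-inverse of the incidence matrix.

Several other devices are borrowed. Our partition of the graph is a form of expander decomposition [Kannan et al., 2004]. Testing an optimality condition against an approximate sign of the error comes from the $L^1$ theory of elliptic equations [Brezis and Strauss, 1973], and Lemma 2 is an instance of $\delta$-monotonicity [Kovalev, 2007]. Depth-first orderings were used for graph prediction by Herbster et al. [2008], and inverse-covariance reward estimates by Dani et al. [2007]. The lower bound uses Assouad's method [Lattimore and Szepesvári, 2020, Chapter 24].

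## 3 Problem setting

The learner knows a graph $\mathcal G=(\mathcal V,\mathcal E)$ with $N$ vertices, at least one edge, and weights $w_e>0$. User $m$ has an unknown vector $\theta_m\in\mathbb R^d$ with $\|\theta_m\|\le1$. These vectors are the rows of $\Theta$.

At round $t$ a user $m(t)$ and a list $\mathcal A(t)$ of $K$ vectors arrive. The learner picks $x(t)\in\mathcal A(t)$ and observes $y(t)=\langle\theta_{m(t)},x(t)\rangle+\eta(t)$. Given the past, $m(t)$, $\mathcal A(t)$ and $x(t)$, the noise is centered and $\sigma$-sub-Gaussian. Enlarging $\sigma$ if necessary, we take $\sigma\ge1$. The regret is

$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\max_{x\in\mathcal A(t)}\langle\theta_{m(t)},x-x(t)\rangle .$$

**Assumption 1 (i.i.d. arrivals).** The user $m(t)$ is uniform on $\mathcal V$. The list $\mathcal A(t)$ has a fixed unknown law, and its vectors have norm at most one. The two are independent of each other and of the past.

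Let $x_\theta(\mathcal A)$ maximize $\langle\theta,x\rangle$ over $\mathcal A$. Ties are broken at random, and we regard this randomness as part of $\mathcal A$.

**Assumption 2 (Diversity of greedy choices).** There is $\mu>0$ such that $\Sigma(\theta):=\mathbb E[x_\theta(\mathcal A)x_\theta(\mathcal A)^\top]\succeq\mu I$ for all $\theta$.

This is the consequence of their context assumptions that the authors of [NLB] use. Their Theorem 6, quoted from Oh et al. [2021], gives $\Sigma(\theta)\succeq\overline\Sigma/(2\nu\omega)$. Here $\overline\Sigma$ is the mean Gram matrix of the arms, and $\nu,\omega$ are the relaxed symmetry and balanced covariance constants. Their RE assumption, applied to constant signals, gives $\overline\Sigma\succeq\phi^2I$. Thus $\mu=\phi^2/(2\nu\omega)$ in their notation. We set $\Gamma=\sigma/\mu\ge1$.

**Assumption 3 (Piecewise constant signal).** $\Theta$ is constant on each part of an unknown partition $\mathcal P$ of $\mathcal V$.

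For a partition $\mathcal Q$, let $\partial\mathcal Q$ be the set of edges joining different parts and $w(\partial\mathcal Q)$ their total weight. Let $w(S,S')$ be the weight of the edges between disjoint sets $S$ and $S'$. Orient each edge $e=(m,m')$, and put $\nabla_eZ=z_m-z_{m'}$ and $\|Z\|_{\mathcal E}=\sum_ew_e\|\nabla_eZ\|$. Let $\mathbb B$ be the set of signals whose rows have norm at most one.

Throughout, $L=\log(3NT)$, and $\lesssim$ hides only universal constants.

## 4 Algorithm

The first policy is that of [NLB], with a norm constraint and a different regularization schedule.

**Algorithm 1: Network Lasso policy.** *Input:* $\mathcal G,T,\sigma,\alpha_0$. Set $\hat\Theta(0)=0$. At round $t$, play greedily with respect to $\hat\theta_{m(t)}(t-1)$, then compute

$$\hat\Theta(t)\in\arg\min_{\tilde\Theta\in\mathbb B}\frac1{2t}\sum_{\tau\le t}\big(\langle\tilde\theta_{m(\tau)},x(\tau)\rangle-y(\tau)\big)^2+\alpha(t)\|\tilde\Theta\|_{\mathcal E},\qquad\alpha(t)=\frac{\alpha_0\sigma}t\sqrt{\frac tN+L}.$$

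The second policy handles short horizons by sharing each observation among $r$ users. It selects $r$ and the penalty by validation.

To define the sharing, draw once a tree from Räcke's distribution (Theorem 6, Appendix A) for each component of $\mathcal G$. Number the vertices $0,\dots,N-1$ in depth-first preorder, one tree after another. For $r\in\{1,\dots,N\}$ and $n\ge1$, put

$$W^r_{mm'}=\tfrac1r\mathbb 1\{(m'-m)\bmod N<r\},\qquad\Lambda_n=\{2^j/w_e:\ e\in\mathcal E,\ j\in\mathbb Z,\ (Nn)^{-1}\le2^j\le4N\}.$$

**Algorithm 2: Windowed network Lasso policy.** *Input:* $\mathcal G$. Set $\hat\Theta=0$. For $n=1,2,4,\dots$, play $4n$ rounds greedily with respect to $\hat\Theta$, and use them as follows.

1. From the first $n$ rounds compute, for every user $m$,
$$\hat\Sigma_m=\frac1n\sum_\tau x_{\hat\theta_m}(\mathcal A(\tau))\,x_{\hat\theta_m}(\mathcal A(\tau))^\top.$$
For the remaining rounds put $z(\tau)=\hat\Sigma_{m(\tau)}^\dagger x(\tau)y(\tau)$.
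2. From the next $n$ rounds compute $v_m^r=\frac Nn\sum_\tau W^r_{m(\tau)m}z(\tau)$. For every $r$ and every $\lambda\in\Lambda_n$, form the candidate
$$\arg\min_{\tilde\Theta\in\mathbb B}\ \frac12\sum_m\|\tilde\theta_m-v_m^r\|^2+\lambda\|\tilde\Theta\|_{\mathcal E}.$$
3. Split the last $2n$ rounds into $n$ pairs $(\tau,\tau+1)$. Give each candidate $\tilde\Theta$ the score $\frac1n\sum_{\rm pairs}\langle z(\tau),x_{\tilde\theta_{m(\tau)}}(\mathcal A(\tau+1))\rangle$. A candidate with the highest score becomes the next $\hat\Theta$.

Each epoch solves polynomially many strongly convex programs. We take all programs to be solved exactly.

## 5 Analysis

We begin with a deterministic oracle inequality that involves an auxiliary partition. We then show that every graph has a good auxiliary partition, and deduce the regret bounds.

### 5.1 Notation and definitions

**Definition 1 (Partition profile).** For a nondecreasing function $g\ge0$, let

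$$g(\mathcal Q)=\sum_{\mathcal C\in\mathcal Q}g(|\mathcal C|),\qquad\Psi_g(s)=\max\{g(\mathcal Q):w(\partial\mathcal Q)\le s\}.$$

We write $g_r(k)=k/\sqrt{\max(k,r)}$ and $\Psi_r=\Psi_{g_r}$.

Thus $\Psi_1(s)$ is the largest value of $\sum_{\mathcal C}\sqrt{|\mathcal C|}$ that a boundary of weight $s$ allows. If $\overline T\ge\Gamma^2$, then $\mathcal B(s,T)=\Gamma\sqrt{\overline T}\,\Psi_1(s)$.

**Definition 2 (Routing).** A routing of a partition $\mathcal Q$ is a family of functions $h_e:\mathcal V\to\mathbb R$, $e\in\mathcal E$, such that every vector-valued signal $Z$ satisfies

$$z_m=\bar z_{\mathcal C}+\sum_eh_e(m)\nabla_eZ\qquad(m\in\mathcal C\in\mathcal Q).\tag{2}$$

Here $\bar z_{\mathcal C}$ is the mean of $Z$ on $\mathcal C$.

### 5.2 Oracle inequality

Both policies solve problems of the following form, with $A_m\succeq0$:

$$\hat\Theta\in\arg\min_{\tilde\Theta\in\mathbb B}\sum_m\Big(\tfrac12\tilde\theta_m^\top A_m\tilde\theta_m-\langle v_m,\tilde\theta_m\rangle\Big)+\lambda\|\tilde\Theta\|_{\mathcal E}.\tag{3}$$

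**Theorem 1 (Oracle inequality).** *Suppose that $A_m=\bar A_m+\Delta_m$ with $\bar A_m\succeq aI$ for some $a>0$, and that $v_m-A_m\theta_m=k_m+b_m$. For $f:\mathcal V\to\mathbb R$ put $\mathbf K(f)=\sum_mf(m)k_m$ and $\Delta(f)=\sum_mf(m)\Delta_m$. Let $(h_e)$ be a routing of any partition $\mathcal Q$, and assume that*

$$\sqrt L\,\big(\|\mathbf K(h_e)\|+6\|\Delta(h_e)\|_F\big)\le\lambda w_e\qquad\text{for all }e\in\mathcal E.\tag{4}$$

*Then, under Assumption 3,*

$$\sum_m\|\hat\theta_m-\theta_m\|\le\frac6a\Big[\sum_{\mathcal C\in\mathcal Q}\big(\|\mathbf K(1_{\mathcal C})\|+2\|\Delta(1_{\mathcal C})\|_F\big)+\sum_m\|b_m\|+4\lambda w(\partial\mathcal P)\Big]+\frac1T.$$

The partition $\mathcal Q$ need not be related to $\mathcal P$, and neither policy computes it. The proof pairs the optimality condition with a bounded nonlinear function of the error. Edges inside a true cluster then absorb the noise routed through them, and each boundary edge costs at most $4\lambda w_e$.

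### 5.3 A decomposition that replaces the RE condition

Call $W$ an *$r$-window* if it is doubly stochastic with entries at most $1/r$. The identity is a $1$-window, and $W^r$ is an $r$-window. Let $\rho=O(\log N)$ be the factor in Theorem 6.

**Theorem 2 (Decomposition of an arbitrary graph).** *For every $s>0$ and every integer $r\ge1$ there are a partition $\mathcal Q$ with $g_r(\mathcal Q)\le3\Psi_r(s)$ and a routing $(h_e)$ of $\mathcal Q$ with the following property. For every $r$-window $W$, every $\mathcal C\in\mathcal Q$ and every edge $e$,*

$$\|W1_{\mathcal C}\|_2\le g_r(|\mathcal C|),\qquad\max\big\{\|Wh_e\|_2,\ \sqrt r\,\|Wh_e\|_\infty\big\}\le32\rho\,w_e\frac{\Psi_r(s)}s.$$

### 5.4 Regret bounds

Assumptions 1–3 are in force in this subsection.

**Theorem 3 (Regret of the network Lasso policy).** *There is a universal constant $C_1$ such that, for any $s>0$ and $\Psi\ge\Psi_1(s)$, Algorithm 1 with $\alpha_0=C_1L^2\Psi/s$ satisfies*

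$$\mathcal R(T)\lesssim\Gamma\,\Psi\Big[\sqrt{\overline T}+L^2\,\frac{w(\partial\mathcal P)}s\Big(\sqrt{\overline T}+L^{3/2}\Big)\Big].$$

*In particular, if $\Psi=\Psi_1(s)$, $w(\partial\mathcal P)\le s$ and $\overline T\ge\max(\Gamma^2,L^3)$, then $\mathcal R(T)\lesssim L^2\mathcal B(s,T)$.*

**Theorem 4 (Regret at all horizons, without tuning).** *On every weighted graph and for every $T\ge1$, Algorithm 2 satisfies*

$$\mathcal R(T)\lesssim L^2\,\mathcal B\big(w(\partial\mathcal P),T\big).$$

To compare with [NLB], let $\mathbf L_{\mathcal C}$ be the Laplacian of cluster $\mathcal C$ with weights $w_e^2$. Their minimum topological centrality index is $c=\min_{\mathcal C}\min_{m\in\mathcal C}1/(\mathbf L_{\mathcal C}^\dagger)_{mm}$, taken over clusters with at least two vertices.

**Corollary 1 (Well-connected clusters).** *Suppose that the clusters are connected and are not all singletons.*

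*(i) If $\overline T\ge L^3$, then Algorithm 1 with $s=\sqrt c/3$ and $\Psi=\sum_{\mathcal C\in\mathcal P}\sqrt{|\mathcal C|}$ satisfies*

$$\mathcal R(T)\lesssim\Gamma\Big(1+L^2\frac{w(\partial\mathcal P)}{\sqrt c}\Big)\sum_{\mathcal C\in\mathcal P}\sqrt{\overline T|\mathcal C|}.$$

*(ii) If $w(\partial\mathcal P)<\sqrt c/2$, then Algorithm 2 satisfies $\mathcal R(T)\lesssim L^2\mathcal R_{\rm or}(\mathcal P,T)$ for all $T$.*

The theorem of [NLB] assumes $w(\partial\mathcal P)/\sqrt c\to0$, along with conditions on isoperimetric ratios. Its whole regime is therefore covered.

### 5.5 Lower bound

**Theorem 5 (Lower bound for a cluster-aware learner).** *For each $d\ge2$ there is a law of action sets, with $K=2^d$, that satisfies Assumption 2 with $\mu=1/(3d)$. It also satisfies the context and RE assumptions of [NLB] with $\nu=1$, $\omega=3$ and $\phi^2=1/d$. Under this law and $\mathcal N(0,\sigma^2)$ noise, for every $\mathcal P$, every $T$ and every policy, some $\Theta\in\mathbb B$ that is constant on the parts of $\mathcal P$ gives*

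$$\mathcal R(T)\ge\tfrac1{33}\mathcal R_{\rm or}(\mathcal P,T).$$

Take $d=\lfloor1/(3\mu)\rfloor$ and a maximizing partition in (1). Together with Theorem 4, this gives our main conclusion.

**Corollary 2 (Minimax regret).** *Fix $\mathcal G$, $s\ge0$, $T\ge1$, $\sigma\ge1$ and $\mu\le1/6$. Let $\mathcal R^\star$ be the minimax regret over all instances, with any $d$ and $K$, that satisfy Assumptions 1–3 with $w(\partial\mathcal P)\le s$. Then*

$$\mathcal B(s,T)\ \lesssim\ \mathcal R^\star\ \lesssim\ \log^2(3NT)\,\mathcal B(s,T).$$

Requiring connected clusters changes nothing. Splitting a part into its components preserves the boundary and does not decrease $\mathcal R_{\rm or}$.

**Remark (The rate stated in [NLB]).** The leading term of their Theorem 3 is $\sqrt{T/c}$. Take two cliques of size $n$ joined by one edge, with unit weights, $d=2$ and $T=n^2$. Their hypotheses hold as $n\to\infty$, and their bound is $O(\sqrt n)$. Theorem 5 gives $\Omega(n)$ for every policy.

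Two steps of their proof are affected. Equation (67) treats a sum of about $t/N$ terms as if it had $t$ terms, and the final simplification of $f/\hat\phi^2$ drops an additive $1$. Corollary 1 replaces that statement, and by Theorem 5 it is optimal in their regime up to logarithmic factors.

## 6 Examples

We take unit weights and $\overline T\ge\Gamma^2$.

| Graph | Range of $s$ | Order of $\mathcal B(s,T)/\Gamma$ |
|---|---|---|
| Path | $s\le N-1$ | $\sqrt{(s+1)T}$ |
| Square grid | $s\le N$ | $\sqrt T+s\sqrt{T/N}$ |
| $D$-regular, edge expansion $\Omega(D)$ | $s\le DN$ | $\sqrt T+(s/D)\sqrt{T/N}$ |

The first row follows from Cauchy–Schwarz and from cutting the path into nearly equal intervals. In the other rows at most one part has more than $N/2$ vertices. Every other part has boundary $\gtrsim\sqrt{|\mathcal C|}$ on the grid and $\gtrsim D|\mathcal C|$ on the expander, which gives the upper estimates. The trivial partition and partitions that isolate single vertices give the lower estimates.

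For a grid divided into $k\ge2$ equal squares, $s\asymp\sqrt{kN}$. Algorithm 2 then has regret $O(L^2\Gamma\sqrt{kT})$, within logarithmic factors of a learner that knows the squares. A bound of the form $\sqrt{sT}$ is larger by a factor $(N/k)^{1/4}$, and independent learning by a factor $(N/k)^{1/2}$.

## 7 Conclusion and future perspectives

On any graph, in the worst case over partitions with a given boundary weight, not knowing the clusters costs at most a factor $O(\log^2(NT))$ in regret. Greedy network Lasso policies achieve this.

We have not closed the logarithmic gap, and we do not treat vanishing noise. The dependence on the graph, the boundary weight and the horizon is tight already with four arms. The lower bound in $\mu$ uses $2^d$ arms, so a better dependence on $\mu$ may be possible for small $K$.

## A Some helper results

We use two published theorems.

**Theorem 6 (Räcke [2008], in the cut-tree packing form of Williamson and Shmoys [2011, Section 15.2]).** *Let $H$ be a connected weighted graph on at most $N$ vertices. One can compute in polynomial time a distribution over trees on the vertex set of $H$, in which each tree edge $a$ comes with a path $\pi_a$ in $H$ joining its endpoints, such that*

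$$\mathbb E\sum_{a:\ e\in\pi_a}c_a\le\rho\,w_e\qquad\text{for every edge }e\text{ of }H.$$

*Here $c_a$ is the weight in $H$ of the cut obtained by deleting $a$ from the tree, and $\rho=C_0\log N$ with $C_0$ universal.*

**Theorem 7 (Pinelis [1994, Theorem 3.1]).** *Let $d_1,\dots,d_n$ be martingale differences in a Euclidean space, let $\xi>0$, and let $F(x)=e^x-1-x$. If $\sum_\tau\mathbb E[F(\xi\|d_\tau\|)\mid\mathcal H_{\tau-1}]\le b$ almost surely, then $\mathbb P(\|\sum_\tau d_\tau\|\ge x)\le2e^{b-\xi x}$.*

**Lemma 1 (Concentration).** *Let $(m_\tau,\eta_\tau,X_\tau)_{\tau\le n}$ be adapted to $(\mathcal H_\tau)$. Suppose that $m_\tau$ is uniform on $\mathcal V$ given $\mathcal H_{\tau-1}$, and that $\eta_\tau$ is $\sigma$-sub-Gaussian given $\mathcal H_{\tau-1}$ and $m_\tau$. Suppose that the Euclidean vectors $X_\tau$ satisfy $\|X_\tau\|\le|q(m_\tau)|(1+|\eta_\tau|)$ for a fixed $q:\mathcal V\to\mathbb R$. Put $S=\sum_\tau(X_\tau-\mathbb E[X_\tau\mid\mathcal H_{\tau-1}])$. Then $\mathbb E\|S\|\le2\sigma\|q\|_2\sqrt{n/N}$, and with probability at least $1-2e^{-u}$,*

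$$\|S\|\le30\sigma\big(\|q\|_2\sqrt{un/N}+\|q\|_\infty u\big).$$

*Proof.* The first claim follows from orthogonality of the increments $d_\tau$ of $S$ and the conditional bound $\mathbb E(1+|\eta_\tau|)^2\le4\sigma^2$.

For the second, let $\xi\le1/(2\sigma\|q\|_\infty)$ and $U=(1+|\eta_\tau|)/\sigma$. Given $\mathcal H_{\tau-1}$ and $m_\tau$, we have $\mathbb E[U^2e^U]\le\mathbb Ee^{2U}\le2e^4$. On $\mathbb R_+$ the function $F$ is convex and increasing, and $F(x)\le x^2e^x/2$. Hence, given $\mathcal H_{\tau-1}$,

$$\mathbb EF(\xi\|d_\tau\|)\le\mathbb EF(2\xi\|X_\tau\|)\le4e^4\xi^2\sigma^2\|q\|_2^2/N.$$

Put $V=4e^4\sigma^2\|q\|_2^2n/N$ and $\xi=\min\{\sqrt{u/V},\,1/(2\sigma\|q\|_\infty)\}$. Theorem 7 gives $\|S\|\le\xi V+u/\xi\le2\sqrt{uV}+2\sigma\|q\|_\infty u$ with the stated probability. ∎

**Lemma 2 (Test function).** *Let $\varphi(x)=\frac12(x/2)^{1/L}+\frac x4$ and $\psi(z)=\varphi(\|z\|)z/\|z\|$, with $\psi(0)=0$. Let $z\ne z'$ have norms at most $2$, and put $u=(z-z')/\|z-z'\|$ and $D=\langle u,\psi(z)-\psi(z')\rangle$. Then $\|\psi(z)\|\le1$, and*

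$$\|\psi(z)-\psi(z')\|\le\sqrt L\,D,\qquad\|\psi(z)z^\top-\psi(z')z'^\top\|_F\le6\sqrt L\,D.$$

*Proof.* The function $\varphi$ is increasing and $\varphi(2)=1$, so $\|\psi(z)\|\le1$. At a point of norm $x\in(0,2]$, the Jacobian $H$ of $\psi$ is symmetric. Its eigenvalues are among $\varphi'(x)$ and $\varphi(x)/x$, and

$$\tfrac14\le\varphi'(x)\le\varphi(x)/x\le L\varphi'(x).$$

Hence $\langle u,Hu\rangle\ge\frac14$ and $\|Hu\|^2\le\|H\|\langle u,Hu\rangle\le L\langle u,Hu\rangle^2$.

Integrate along the segment from $z'$ to $z$. This is valid even through the origin, because $\psi$ is continuous and $\|H\|=O(x^{1/L-1})$ is integrable. We obtain $\|z-z'\|\le4D$ and $\|\psi(z)-\psi(z')\|\le\sqrt LD$. The Frobenius norm in the statement is at most $2\|\psi(z)-\psi(z')\|+\|z-z'\|\le6\sqrt LD$. ∎

**Lemma 3 (Growth of the profile).** *For nondecreasing $g\ge0$, any $s>0$ and any partition $\mathcal Q$,*

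$$g(\mathcal Q)\le\big(1+4w(\partial\mathcal Q)/s\big)\Psi_g(s).$$

*Proof.* Give each part $\mathcal C$ the charge $w(\mathcal C,\mathcal V\setminus\mathcal C)$. The charges sum to $2w(\partial\mathcal Q)$. Start with each part in its own group, and merge two groups whenever their combined charge is at most $s$. At the end at most one group has charge at most $s/2$, so there are at most $1+4w(\partial\mathcal Q)/s$ groups.

A group consisting of one part contributes at most $g(N)\le\Psi_g(s)$. Any other group has charge at most $s$. Its parts, together with the rest of $\mathcal V$, form a partition with boundary weight at most $s$. So it too contributes at most $\Psi_g(s)$. ∎

## B Proofs of the different claims

### B.1 Oracle inequality

*Proof of Theorem 1.* Put $\epsilon_m=\hat\theta_m-\theta_m$, $\psi_m=\psi(\epsilon_m)$ and $M_m=\psi_m\epsilon_m^\top$. Then $\|\epsilon_m\|\le2$, $\|\psi_m\|\le1$ and $\|M_m\|_F\le2$.

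Optimality in (3) provides subgradients $u_e$ of the Euclidean norm at $\nabla_e\hat\Theta$, and vectors $\zeta_m$ in the normal cone of the unit ball at $\hat\theta_m$. Pairing the optimality condition with $(\psi_m)$ gives

$$\sum_m\langle A_m\epsilon_m-k_m-b_m+\zeta_m,\psi_m\rangle+\lambda\sum_ew_e\langle u_e,\nabla_e\psi\rangle=0.$$

Since $\theta_m$ is feasible, $\langle\zeta_m,\epsilon_m\rangle\ge0$. As $\psi_m$ is a nonnegative multiple of $\epsilon_m$, also $\langle\zeta_m,\psi_m\rangle\ge0$. Moreover,

$$\langle A_m\epsilon_m,\psi_m\rangle\ge a\|\epsilon_m\|\varphi(\|\epsilon_m\|)+\langle\Delta_m,M_m\rangle.$$

Expand the signals $\psi$ and $M$ by (2) in the terms that involve $k_m$ and $\Delta_m$. This yields

$$a\sum_m\|\epsilon_m\|\varphi(\|\epsilon_m\|)\le\sum_{\mathcal C\in\mathcal Q}\big(\|\mathbf K(1_{\mathcal C})\|+2\|\Delta(1_{\mathcal C})\|_F\big)+\sum_m\|b_m\|+\sum_eY_e,$$

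where

$$Y_e=\langle\mathbf K(h_e),\nabla_e\psi\rangle-\langle\Delta(h_e),\nabla_eM\rangle-\lambda w_e\langle u_e,\nabla_e\psi\rangle.$$

Let $e=(m,m')\notin\partial\mathcal P$, so that $\nabla_e\hat\Theta=\epsilon_m-\epsilon_{m'}$. If this vector is zero, then $Y_e=0$. Otherwise $u_e$ is its direction, and Lemma 2 with (4) gives $Y_e\le0$.

For $e\in\partial\mathcal P$, (4) gives $Y_e\le2\|\mathbf K(h_e)\|+4\|\Delta(h_e)\|_F+2\lambda w_e\le4\lambda w_e$.

Finally, $\varphi(x)\ge1/6$ when $x\ge2e^{-L}$. Thus $x\le6x\varphi(x)+2e^{-L}$ for all $x\in[0,2]$. Summing over users and using $2Ne^{-L}\le1/T$ completes the proof. ∎

### B.2 Decomposition of the graph

*Proof of Theorem 2.* **The partition.** Put $\gamma=8\Psi_r(s)/s$, and let $\mathcal Q_0$ maximize $g_r(\mathcal Q)-\gamma w(\partial\mathcal Q)$. Comparison with the trivial partition, followed by Lemma 3, gives

$$\gamma w(\partial\mathcal Q_0)\le g_r(\mathcal Q_0)\le\Psi_r(s)+\tfrac\gamma2w(\partial\mathcal Q_0).$$

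Hence $g_r(\mathcal Q_0)\le2\Psi_r(s)$. Obtain $\mathcal Q$ by splitting every part of size less than $2r$ into singletons. Such a part satisfies $|\mathcal C|g_r(1)\le\sqrt2\,g_r(|\mathcal C|)$, so $g_r(\mathcal Q)\le3\Psi_r(s)$.

Let $\mathcal C$ be a part of size at least $2r$, and let $S\subset\mathcal C$ have size $k$ with $1\le k\le|\mathcal C|/2$. Then $k'=|\mathcal C|-k\ge\max(k,r)$. Splitting off $S$ does not improve $\mathcal Q_0$, so

$$\gamma\,w(S,\mathcal C\setminus S)\ge g_r(k)+\sqrt{k'}-\sqrt{k+k'}\ge g_r(k)-\frac k{2\sqrt{k'}}\ge\frac{g_r(k)}2.\tag{5}$$

In particular $\mathcal C$ induces a connected graph.

**The routing.** Apply Theorem 6 to that induced graph. For a tree edge $a$, let $S_a$ be the smaller side of its cut. Write $a=(i,j)$ with $i\in S_a$, and put $f_a=1_{S_a}-\frac{|S_a|}{|\mathcal C|}1_{\mathcal C}$. For $m\in\mathcal C$,

$$z_m-\bar z_{\mathcal C}=\sum_{a=(i,j)}f_a(m)(z_i-z_j),$$

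because both sides have mean zero on $\mathcal C$ and the same difference across each tree edge.

Telescoping along $\pi_a$ gives $z_i-z_j=\sum_{e\in\pi_a}\chi_{a,e}\nabla_eZ$ with signs $\chi_{a,e}=\pm1$. For edges inside $\mathcal C$ define

$$h_e=\mathbb E\sum_{a:\ e\in\pi_a}\chi_{a,e}f_a,$$

and put $h_e=0$ on $\partial\mathcal Q$. Then (2) holds, and it is trivial on singletons.

**The norms.** Let $\|f\|_*=\max\{\|Wf\|_2,\sqrt r\|Wf\|_\infty\}$, which is a seminorm. For any set $S$ we have $\|W1_S\|_1=|S|$ and $\|W1_S\|_\infty\le\min(1,|S|/r)$. These imply $\|1_S\|_*\le g_r(|S|)$.

Since $g_r(k)/k$ is nonincreasing, $\|f_a\|_*\le2g_r(|S_a|)$, which is at most $4\gamma c_a$ by (5). Theorem 6 now gives $\|h_e\|_*\le4\gamma\rho w_e=32\rho w_e\Psi_r(s)/s$. ∎

### B.3 Regret of the network Lasso policy

Let $J(\tilde\Theta)=\frac1N\sum_m\mathbb E\langle\theta_m,x_{\tilde\theta_m}(\mathcal A)\rangle$. A round played greedily with respect to $\tilde\Theta$ has expected regret

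$$J(\Theta)-J(\tilde\Theta)\le\min\Big\{2,\ \frac2N\sum_m\|\tilde\theta_m-\theta_m\|\Big\},\tag{6}$$

because $\langle\theta,x_\theta-x_{\tilde\theta}\rangle\le\langle\theta-\tilde\theta,x_\theta-x_{\tilde\theta}\rangle$.

*Proof of Theorem 3.* Fix $t\le T$. The estimate $\hat\Theta(t)$ solves (3) with $\lambda=t\alpha(t)$, $A_m=\sum x(\tau)x(\tau)^\top$ and $v_m=\sum y(\tau)x(\tau)$. These sums run over the rounds $\tau\le t$ of user $m$. Take $k_m=\sum\eta(\tau)x(\tau)$ over the same rounds, $b_m=0$, and

$$\bar A_m=\frac1N\sum_{\tau=1}^t\Sigma\big(\hat\theta_m(\tau-1)\big)\succeq\frac{\mu t}NI.$$

For fixed $f$, both $\mathbf K(f)$ and $\Delta(f)$ are sums of the kind in Lemma 1, with $q=f$.

Take $\mathcal Q$ and $(h_e)$ from Theorem 2 with $r=1$ and $W=I$. Apply Lemma 1 with $u=2L$ and a union bound over the edges. With probability at least $1-1/T$, every edge satisfies

$$\|\mathbf K(h_e)\|+\|\Delta(h_e)\|_F\lesssim\sigma L^{3/2}w_e\frac\Psi s\sqrt{t/N+L}.$$

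So (4) holds on this event if $C_1$ is large enough. Lemma 1 also gives

$$\mathbb E\sum_{\mathcal C\in\mathcal Q}\big(\|\mathbf K(1_{\mathcal C})\|+2\|\Delta(1_{\mathcal C})\|_F\big)\le18\sigma\Psi\sqrt{t/N}.$$

Use Theorem 1 on the good event, and the bound $2$ from (6) off it. Then

$$\mathbb E\big[J(\Theta)-J(\hat\Theta(t))\big]\lesssim\frac{\Gamma\Psi}t\Big[\sqrt{t/N}+L^2\frac{w(\partial\mathcal P)}s\sqrt{t/N+L}\Big]+\frac1T.$$

Sum over $t$, using $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ and $\sum_{t\le T}t^{-1}\le L$. The first round and the terms $1/T$ add a constant, which is absorbed because $\Gamma\Psi\sqrt{\overline T}\ge\sqrt T$. ∎

*Proof of Corollary 1.* Let $S$ be a nonempty proper subset of a cluster $\mathcal C$, and take $m\in S$ and $m'\in\mathcal C\setminus S$. The vector $\mathbf e_m-\mathbf e_{m'}$ lies in the range of $\mathbf L_{\mathcal C}$, so

$$1=\langle1_S,\mathbf e_m-\mathbf e_{m'}\rangle\le\|1_S\|_{\mathbf L_{\mathcal C}}\|\mathbf e_m-\mathbf e_{m'}\|_{\mathbf L_{\mathcal C}^\dagger}\le w(S,\mathcal C\setminus S)\,\frac2{\sqrt c}.$$

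A partition with boundary weight below $\sqrt c/2$ therefore splits no cluster. By subadditivity, for $s<\sqrt c/2$ we get $\Psi_1(s)\le\sum_{\mathcal C\in\mathcal P}\sqrt{|\mathcal C|}$ and $\mathcal B(s,T)\le\mathcal R_{\rm or}(\mathcal P,T)$. Now apply Theorems 3 and 4. ∎

### B.4 Regret of the windowed policy

**Lemma 4 (Bias of a window).** *Let $s>0$ satisfy $s\ge w(\partial\mathcal P)$. Put $\beta_r=\sum_{m,m'}W^r_{mm'}\|\theta_m-\theta_{m'}\|$ and $g(k)=\min(k,r)$. In expectation over the random forest,*

$$\mathbb E\beta_r\le4(1+4\rho)\Psi_g(s).$$

*Proof.* Delete the forest edges whose endpoints lie in different clusters, and let $\mathcal Q'$ be the partition into the remaining components. The signal is constant on its parts.

Every edge of $\partial\mathcal Q'$ crosses the cut of some deleted forest edge. The path $\pi_a$ of every deleted edge $a$ meets $\partial\mathcal P$. Theorem 6 therefore gives

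$$\mathbb E\,w(\partial\mathcal Q')\le\mathbb E\sum_{a\text{ deleted}}c_a\le\rho s.$$

We next bound the total $W^r$-mass of ordered pairs that lie in different parts of $\mathcal Q'$. Pairs that meet a given part $\mathcal C$ with $|\mathcal C|\le r$ have mass at most $2|\mathcal C|$.

For a part with $|\mathcal C|>r$, let $I_{\mathcal C}$ consist of its top vertex and all descendants of that vertex in the original forest. This is an interval of the preorder. Only its last $r-1$ vertices can send mass out of it, and the inflow equals the outflow. So the pairs separated by $I_{\mathcal C}$ have mass at most $2r$.

Every pair $m\in\mathcal C$, $m'\in\mathcal C'$ in distinct large parts is separated by $I_{\mathcal C}$ or by $I_{\mathcal C'}$. Otherwise both top vertices would be ancestors of both $m$ and $m'$. Say the top of $\mathcal C'$ is the lower one. It would then lie on the tree path from the top of $\mathcal C$ to $m$. That path is contained in $\mathcal C$, which is a contradiction.

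The total mass is thus at most $2g(\mathcal Q')$, so $\beta_r\le4g(\mathcal Q')$. Apply Lemma 3 and take expectations. ∎

*Proof of Theorem 4.* Put $s=\max\{w(\partial\mathcal P),\frac12\min_ew_e\}$ and $\mathcal B_n=\mathcal B(s,n)$. Then $\mathcal B_n=\mathcal B(w(\partial\mathcal P),n)$, and the trivial partition shows that $\mathcal B_n\ge\min(n,\Gamma\sqrt n)\ge1$.

We claim that the output $\hat\Theta^+$ of an epoch with $n\le T$ satisfies

$$\mathbb E\big[J(\Theta)-J(\hat\Theta^+)\big]\lesssim L^2\mathcal B_n/n.\tag{7}$$

This implies the theorem. The first epoch costs at most $8$, and the output of epoch $n$ is used for at most $8n$ rounds. Since $\min(x,\Gamma\sqrt x)/\sqrt x$ is nondecreasing, $\mathcal B_n\le\sqrt{n/T}\,\mathcal B_T$. The sum over epochs is therefore geometric.

To prove (7), let $C_2\ge1$ be a universal constant fixed in Step 2, and put

$$\varepsilon=120\,\Gamma\sqrt{L/n},\qquad r=\lceil\Gamma^2LN/n\rceil,\qquad\lambda_*=C_2L^2\frac{N\mathcal B_n}{ns}.$$

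If $\varepsilon>1$ or $\lambda_*s>N$, the right side of (7) is bounded below by a positive constant, and (7) follows from (6). So assume that $\varepsilon\le1$ and $\lambda_*s\le N$. Then $r\le N$ and $\varepsilon\lesssim\sqrt L\,\mathcal B_n/n$.

Some edge satisfies $w_e/2\le s\le N^2w_e$: take the heaviest boundary edge, or the lightest edge if the boundary is empty. Since $N/n\le\lambda_*s\le N$, we have $(Nn)^{-1}\le\lambda_*w_e\le2N$. Hence $\Lambda_n$ contains some $\lambda\in[\lambda_*,2\lambda_*]$. Let $\Theta^\circ$ be the candidate with parameters $(r,\lambda)$. Finally, $r\ge\Gamma^2N/n$ implies

$$\Gamma\sqrt{n/N}\,\Psi_r(s)\le\mathcal B_n.\tag{8}$$

**Step 1: covariances.** Condition on the forest and on the earlier epochs. Apply Lemma 1 with $q\equiv1$ and $u=L$, and take a union bound over users. With probability at least $1-1/T$, every user satisfies

$$\|\hat\Sigma_m-\Sigma(\hat\theta_m)\|_F\le60\sigma\sqrt{L/n}=\mu\varepsilon/2.$$

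Condition further on the first $n$ rounds, and suppose that this event holds. Then $\hat\Sigma_m\succeq\frac\mu2I$, so $\|z(\tau)\|\le\frac2\mu(1+|\eta(\tau)|)$. Given the past and $m(\tau)=m$, the mean of $z(\tau)$ is $\theta_m'=\hat\Sigma_m^{-1}\Sigma(\hat\theta_m)\theta_m$, and $\|\theta_m'-\theta_m\|\le\varepsilon$.

**Step 2: one good candidate.** The candidate $\Theta^\circ$ solves (3) with $A_m=I$ and $v_m=v_m^r$. Take $a=1$, $\Delta_m=0$ and

$$k_m=v_m^r-\sum_{m'}W^r_{m'm}\theta'_{m'},\qquad b_m=\sum_{m'}W^r_{m'm}(\theta'_{m'}-\theta_m).$$

Then $\sum_m\|b_m\|\le N\varepsilon+\beta_r$. Also, $\frac{\mu n}{2N}\mathbf K(f)$ is a sum of the kind in Lemma 1, with $q=W^rf$.

Take $\mathcal Q$ and $(h_e)$ from Theorem 2. By Lemma 1 and (8),

$$\mathbb E\sum_{\mathcal C\in\mathcal Q}\|\mathbf K(1_{\mathcal C})\|\le12\,\Gamma\sqrt{N/n}\,\Psi_r(s)\le12N\mathcal B_n/n.$$

Apply Lemma 1 again with $u=2L$, and note that $L/\sqrt r\le\sqrt{Ln/N}$. With probability at least $1-1/T$, every edge satisfies

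$$\|\mathbf K(h_e)\|\lesssim\frac{\Gamma N}n\cdot\frac{\rho w_e\Psi_r(s)}s\sqrt{Ln/N}\lesssim L^{3/2}w_e\frac{N\mathcal B_n}{ns}.$$

So (4) holds on this event if $C_2$ is large enough. Theorem 1 and (6) give, conditionally,

$$\mathbb E\big[J(\Theta)-J(\Theta^\circ)\big]\lesssim L^2\mathcal B_n/n+\varepsilon+\beta_r/N+1/T.\tag{9}$$

If $r=1$, then $\beta_r=0$. Otherwise $r\le2\Gamma^2LN/n$, and with $x=nk/N$ we have

$$\tfrac nN\min(k,r)\le\min(x,2\Gamma^2L)\le\sqrt{2L}\,\min(x,\Gamma\sqrt x).$$

Lemma 4 then gives $\mathbb E\beta_r/N\lesssim L^{3/2}\mathcal B_n/n$, in expectation over the forest.

**Step 3: selection.** Condition also on the second block of $n$ rounds. This fixes the candidates, whose number is $N|\Lambda_n|\le e^{4L}$. The list $\mathcal A(\tau+1)$ is independent of round $\tau$. So, given the earlier pairs, each summand of the score of $\tilde\Theta$ has mean

$$\frac1N\sum_m\big\langle\theta_m',\mathbb E\,x_{\tilde\theta_m}(\mathcal A)\big\rangle,$$

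which is within $\varepsilon$ of $J(\tilde\Theta)$.

Apply Lemma 1 to $\mu/2$ times the summands, with $q\equiv1$ and $u=5L$. With probability at least $1-1/T$, every score is within $O(\varepsilon)$ of the corresponding value of $J$. On that event, $J(\hat\Theta^+)\ge J(\Theta^\circ)-O(\varepsilon)$.

Combine this with (9) and take expectations. The failure events cost $O(1/T)$, and $1/T\le\mathcal B_n/n$. This proves (7). ∎

### B.5 Lower bound

*Proof of Theorem 5.* **The action sets.** Let $U$ be Haar distributed on the orthogonal group. Let $\mathcal A$ list the unit vectors $Ub/\sqrt d$, $b\in\{\pm1\}^d$, in uniformly random order. This law is symmetric, so $\nu=1$. Each arm has second moment $I/d$. The RE seminorm of [NLB] is at most the Frobenius norm, so their RE assumption holds with $\phi^2=1/d$.

Fix a unit vector $v$ and rank the arms by $\langle v,x\rangle$. Almost surely there are no ties. By invariance under the orthogonal maps that fix $v$, the arm of rank $i$ has second moment

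$$a_ivv^\top+\frac{1-a_i}{d-1}(I-vv^\top),\qquad0\le a_i\le a_1=a_K=\frac{\mathbb E\|U^\top v\|_1^2}d=\frac1d+\frac{2(d-1)}{\pi d}.$$

The smallest eigenvalue of $\Sigma(v)$ is therefore $(1-2/\pi)/d\ge1/(3d)$, while $\Sigma(0)=I/d$. This proves Assumption 2.

The order of the list is independent of the ranked arms, and $1-a_1\ge1/6$. Hence balanced covariance holds with $\omega=3$. Finally, for every $\theta$,

$$\mathbb E\max_{x\in\mathcal A}\langle\theta,x\rangle=\kappa_d\|\theta\|,\qquad\kappa_d=\mathbb E\|U^\top v\|_1/\sqrt d\ge\sqrt{2/\pi}.$$

**The prior.** Put $T_{\mathcal C}=\overline T|\mathcal C|$ and $\delta_{\mathcal C}=\min\{d^{-1/2},\frac\sigma4\sqrt{d/T_{\mathcal C}}\}$. Independently for each cluster, draw its vector $\theta_{\mathcal C}$ uniformly from $\{\pm\delta_{\mathcal C}\}^d$. Then $\|\theta_{\mathcal C}\|=\delta_{\mathcal C}\sqrt d\le1$.

Fix $t\le T$, and let $\bar\theta_{\mathcal C}$ be the posterior mean before round $t$. The new user and action set are independent of $\Theta$ and of the history. So the Bayes regret of round $t$ is at least

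$$\kappa_d\sum_{\mathcal C}\frac{|\mathcal C|}N\big(\delta_{\mathcal C}\sqrt d-\mathbb E\|\bar\theta_{\mathcal C}\|\big).\tag{10}$$

**The information bound.** Fix $\mathcal C$ and write $\delta=\delta_{\mathcal C}$. Let $P_{\pm j}$ be the law of the history given $\theta_{\mathcal C,j}=\pm\delta$. Then

$$\mathbb E\bar\theta_{\mathcal C,j}^2\le\delta\,\mathbb E|\bar\theta_{\mathcal C,j}|=\delta^2\,\mathrm{TV}(P_{+j},P_{-j}).$$

Let $D_j$ be the prior mean of the Kullback–Leibler divergence between the laws of the history under $\Theta$ and under $\Theta$ with this coordinate flipped. By the chain rule,

$$D_j=\frac{2\delta^2}{\sigma^2}\,\mathbb E\sum_{\tau<t}\mathbb 1\{m(\tau)\in\mathcal C\}\,x_j(\tau)^2,\qquad\text{so}\qquad\sum_jD_j\le\frac{2\delta^2T_{\mathcal C}}{\sigma^2}\le\frac d8.$$

Convexity of total variation, Pinsker's inequality and Cauchy–Schwarz give

$$\sum_j\mathrm{TV}(P_{+j},P_{-j})\le\sum_j\sqrt{D_j/2}\le d/4.$$

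Hence $\mathbb E\|\bar\theta_{\mathcal C}\|\le\delta\sqrt d/2$. Summing (10) over $t$, the Bayes regret is at least

$$\frac{\kappa_d}2\sum_{\mathcal C}\min\Big\{T_{\mathcal C},\ \frac{\sigma d}4\sqrt{T_{\mathcal C}}\Big\}\ge\frac1{33}\mathcal R_{\rm or}(\mathcal P,T),$$

since $\Gamma=3\sigma d$. Some $\Theta$ in the support of the prior has at least this regret. ∎
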